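# L-BFGS-B Can Fail on Strictly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Since version 3.0, L-BFGS-B projects its subspace minimizer onto the box and uses the result whenever it gives a descent direction. The GPU variant of Laue, Blacher, and Giesen accepts such a projection only if the descent exceeds a threshold. We ask whether L-BFGS-B itself needs a threshold, and we show that it does. For every memory size, there is an open set of strictly convex quadratic problems in three variables on which the method converges to a non-stationary interior point. A single problem even defeats all memory sizes from two on. In contrast, any positive threshold restores global convergence, at a dimension-free linear rate for strongly convex functions.

## 1 Introduction

L-BFGS-B (Byrd et al. 1995; Zhu et al. 1997) is the standard solver for smooth problems with bounds on the variables. Each iteration computes a Cauchy point, fixes the variables that are at a bound there, and minimizes a quadratic model over the others. The resulting point may be infeasible. The original method then truncates the step. Version 3.0 (Morales and Nocedal 2011), on which SciPy's solver is based, first tries to project the point onto the box. Its implementation keeps the projected step $p$ if the sign of $\langle\nabla f(x),p\rangle$ indicates descent.

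Laue, Blacher, and Giesen (2022) redesigned the method for the GPU. They remove the Cauchy point and retain the projection, which they accept only if
$$\langle\nabla f(x),p\rangle\le-\varepsilon\|p\|^2\quad\text{and}\quad\|p\|^2\ge\varepsilon. \tag{1}$$
It is natural to read this test as the price for removing the Cauchy point, because the Cauchy point is what normally guarantees convergence. Is that right, or is a threshold needed even when the Cauchy point is present?

It is needed. Consider memory size $10$ and the quadratic (5) below with $\lambda=10^{-5}$ on the cube $[-1,4]^3$. The method starts at a function value of about $13.5$ and converges to an interior point with value $0$. The gradient there has norm above $1000$, and the minimum is below $-15$. Every step satisfies the strong Wolfe conditions, and no iterate touches a bound. The cause is that the projection alternates between two vertices of the cube, which confines the iterates to a plane that misses the solution.

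**Contributions.** We prove three results.

1. The first inequality in (1), with any $\varepsilon>0$, makes L-BFGS-B globally convergent. The second is not needed, because the Cauchy point prevents short steps (Theorem 1 and Corollary 2).
2. With $\varepsilon=0$ and any fixed memory size, both L-BFGS-B and its GPU variant fail on an open set of strictly convex quadratic problems and starting points (Theorem 3).
3. More memory does not help. On one problem, L-BFGS-B generates the same failing sequence for all memory sizes $m\ge2$ (Theorem 4).

All results concern Algorithm 1 below in exact arithmetic. We have not run the software, and we do not model its stopping tolerances or its restarts after rounding errors.

## 2 State of the Art

Without constraints, L-BFGS converges linearly on smooth strongly convex functions (Liu and Nocedal 1989). The known failures of BFGS-type methods use objectives that are non-convex (Dai 2002; Mascarenhas 2004; Diao 2026) or non-smooth (Asl and Overton 2021; Xie 2026). Our objectives are strictly convex quadratics.

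With bounds, convergence is usually proved by preserving a fraction of the model decrease at the Cauchy point (Conn, Gould, and Toint 1988; Lin and Moré 1999), or by a search along a projected path (Bertsekas 1982; Ferry et al. 2021). The truncated step of 1995 preserves the Cauchy decrease, so its convergence is no surprise. The projected step can increase the model and is covered by neither argument. Lapucci et al. (2024) show that the first direction of L-BFGS-B is gradient-related, which says nothing about later ones.

The closest negative results are the following. Bertsekas (1982) observed that a projected scaled gradient step need not be a descent step. The sign test excludes this event, and it never occurs in our examples. Wolfe (1972) showed that steps cut short by the boundary can accumulate at a non-stationary point, for a function whose gradient is not Lipschitz. Van den Berg (2020) notes that unguarded quasi-Newton steps can converge to the minimizer of a wrong face. Our iterates stay away from the boundary. We know of no earlier counterexample to the convergence of L-BFGS-B on a smooth strongly convex function.

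## 3 Algorithm

We minimize a differentiable function $f\colon\mathbb R^n\to\mathbb R$ subject to $l\le x\le u$.

**Notation.** Upper indices count iterations, $x[S]$ and $B[S,S']$ are restrictions to index sets, and $\bar S$ is the complement of $S$. The projection onto the box is $P$. Let $s^k=x^{k+1}-x^k$ and $y^k=\nabla f(x^{k+1})-\nabla f(x^k)$.

Set $H^0=I$. For $k\ge1$, the matrix $H^k$ arises from $\gamma I$, where $\gamma=\langle s^{k-1},y^{k-1}\rangle/\|y^{k-1}\|^2$, by applying
$$H\leftarrow\Pi H\Pi^\top+\frac{ss^\top}{\langle s,y\rangle},\qquad \Pi=I-\frac{sy^\top}{\langle s,y\rangle}, \tag{2}$$
for the last $\min\{k,m\}$ pairs, oldest first. With $B^k=(H^k)^{-1}$ and $g=\nabla f(x^k)$, the model is
$$q(x^k+d)=\langle g,d\rangle+\tfrac12\langle d,B^kd\rangle.$$

> **Algorithm 1: L-BFGS-B with threshold $\varepsilon\ge0$**
>
> Given a feasible $x^0$, repeat while $x^k$ is not stationary:
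>
> 1. Let the Cauchy point $x^c$ be the first local minimizer of $q$ along $P(x^k-tg)$, $t\ge0$.
> 2. Let $S$ be the set of variables that are not at a bound in $x^c$.
> 3. Let $\hat x$ minimize $q$ subject only to $\hat x[\bar S]=x^c[\bar S]$.
> 4. Set $p=P(\hat x)-x^k$.
> 5. Unless $\langle g,p\rangle<-\varepsilon\|p\|^2$, reset $p=\tilde x-x^k$, where $\tilde x$ is the last feasible point on the segment from $x^c$ to $\hat x$.
> 6. Compute a feasible $x^{k+1}=x^k+\alpha p$ by a line search that starts with $\alpha=1$.

Version 3.0 corresponds to $\varepsilon=0$. We first treat $\varepsilon>0$. For a function with $L$-Lipschitz gradient, we require that
$$f(x^{k+1})\le f(x^k)+c\,\alpha\langle g,p\rangle,\qquad \alpha\ge\min\Big\{1,\frac{c'|\langle g,p\rangle|}{L\|p\|^2}\Big\} \tag{3}$$
for constants $c,c'>0$. This standard property holds for Armijo backtracking, for Wolfe steps, and for Armijo steps of maximal feasible length.

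**Theorem 1.** *Let $f$ be bounded from below on the box and have an $L$-Lipschitz gradient. Assume (3) and $\theta I\preceq B^k\preceq\Theta I$ for all $k$, where $\theta>0$. If $\varepsilon>0$, then*
$$\sum_k\|P(x^k-\nabla f(x^k))-x^k\|^2<\infty .$$
*In particular, every accumulation point is stationary.*

*Proof.* Fix an iteration and drop its index. Let $G=\|g[S]\|$. We first show that both candidates for $p$ satisfy
$$G\le K\|p\|,\qquad K=8\Theta^2/\theta. \tag{4}$$
Write $z=x^c-x$ and $U=\|z[\bar S]\|$. Since $p[\bar S]=z[\bar S]$, Inequality (4) holds if $U\ge\theta G/(2\Theta^2)$. So assume that $U<\theta G/(2\Theta^2)$.

We have $z[S]=-t_c\,g[S]$, where $t_c>0$ is the parameter of the Cauchy point. The right derivative of $q$ along the path at $t_c$ is $-G^2-\langle g[S],(Bz)[S]\rangle$, and it is non-negative. Hence,
$$G\le\Theta\|z\|\le\Theta U+\Theta t_cG\le G/2+\Theta t_cG,$$
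so $t_c\ge1/(2\Theta)$. Thus, $v=-g[S]/(2\Theta)$ is a feasible displacement of the free variables. The subspace step
$$w=(\hat x-x)[S]=-B[S,S]^{-1}\big(g[S]+B[S,\bar S]\,z[\bar S]\big)$$
differs from $-B[S,S]^{-1}g[S]$ by at most $\Theta U/\theta\le G/(2\Theta)$. Therefore,
$$-\langle g[S],w\rangle\ge\frac{G^2}{2\Theta}\qquad\text{and}\qquad\|w\|\le\frac{3G}{2\theta}.$$

For the truncated step, $p[S]$ is a convex combination of $z[S]$ and $w$. Hence $-\langle g[S],p[S]\rangle\ge G^2/(2\Theta)$, which gives (4). For the projected step, we have $\langle w-p[S],v-p[S]\rangle\le0$, and so
$$\frac{G^2}{4\Theta^2}\le\langle w,v\rangle\le\langle p[S],w+v\rangle\le\frac{2G}{\theta}\|p\|.$$
This gives (4) as well.

Now let $\Delta=-\langle g,p\rangle$ and $\varepsilon'=\min\{\varepsilon,\theta/2\}$. Then $\Delta\ge\varepsilon'\|p\|^2$. For a projected step this follows from the test, and for a truncated step from $q(\tilde x)\le q(x^c)\le0$. By (3), the iteration decreases $f$ by at least $c\min\{1,c'\varepsilon'/L\}\Delta$. So the values $\Delta$ are summable.

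Each fixed variable moves as far as the box allows in the direction $-g_i$. Thus, for every feasible $x'$ and every $\mu>0$,
$$
\begin{aligned}
-\langle g,x'-x\rangle-\frac\mu2\|x'-x\|^2
&\le-\langle g[\bar S],p[\bar S]\rangle+\frac{G^2}{2\mu}\\
&\le\Delta+G\|p\|+\frac{G^2}{2\mu}
\le\Big(1+\frac K{\varepsilon'}+\frac{K^2}{2\mu\varepsilon'}\Big)\Delta .
\end{aligned}
$$
For $\mu=1$ and $x'=P(x-g)$, the left-hand side is at least $\frac12\|x'-x\|^2$. The claim follows. ∎

**Corollary 2.** *Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, let $m$ be finite, and assume (3). If $\varepsilon>0$, then each iteration multiplies the optimality gap by at most a factor below one that depends only on $\mu,L,m,c,c'$, and $\varepsilon$.*

*Proof.* We have $1/L\le\gamma\le1/\mu$. Each update adds at most $L$ to $\|B\|$. In (2), $\|\Pi\|^2\le L/\mu$, and the rank-one term has norm at most $1/\mu$. So we may take $\Theta=(m+1)L$ and $1/\theta=(m+1)(L/\mu)^m/\mu$.

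Choose the minimizer as $x'$ in the last display. Its left-hand side is then at least $f(x)-f(x')$. Since the iteration decreases $f$ by a fixed multiple of $\Delta$, the claim follows. ∎

The proofs remain valid if further projected steps are rejected. Hence, they also cover the full test (1) and the method of 1995.

## 4 Counterexamples

From now on, $\varepsilon=0$ and $f$ is a strictly convex quadratic. All directional derivatives in Line 5 will be strictly negative, so the treatment of ties is irrelevant. Let $\alpha^*$ be the exact minimizing step. We consider two line searches.

- *Interpolation* is the search of Moré and Thuente (1994) used by L-BFGS-B. It accepts $\alpha=1$ if this step satisfies the strong Wolfe conditions with constants $10^{-3}$ and $0.9$. If $f(x+p)>f(x)$, it interpolates, which on a quadratic returns $\alpha^*$.
- *Halving* returns the first of $1,\frac12,\frac14,\dots$ that satisfies the Armijo condition with a constant $c\in(0,\frac14]$. On a quadratic, this condition reads $\alpha/\alpha^*\le2-2c$.

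For interpolation, set $c=\frac14$ in this section. Then both searches accept $\alpha=1$ if $\alpha^*\in[0.9,1.1]$. If $f(x+p)>f(x)$, both return a step with $\omega=\alpha/\alpha^*\in[1-c,\,2-2c]$.

At an interior iterate, the GPU variant with $\varepsilon=0$ computes $p=P(x^k-H^kg)-x^k$ and accepts it if it is a descent direction. If the Cauchy point is interior too, this is exactly the projected step of Algorithm 1.

### 4.1 Fixed Memory Size

Let $0<\lambda\le\min\{10^{-4}/m,\ c^2/500\}$. With the orthogonal vectors $v_1=(1,1,1)$, $v_2=(1,1,-2)$, and $v_3=(1,-1,0)$, define coordinates $(\xi,z,h)$ by
$$x=\xi\,v_1+\lambda z\,v_2+\frac h{20}\,v_3 .$$
Set $z_*=10+2\lambda$ and
$$f=\frac32(\xi-8h)^2+\frac3{2\lambda}\big(\lambda(z-z_*)+h\big)^2+3(z_*+14)\,h+h^2. \tag{5}$$
This quadratic is strictly convex with condition number $O(1/\lambda)$. The box is $[-1,4]^3$, so $l=-v_1$ and $u=4v_1$. The starting point is $x^0=(3+10\lambda,\,3+10\lambda,\,3-20\lambda)$.

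**Theorem 3.** *On this problem, Algorithm 1 with $\varepsilon=0$, either line search, and any memory size between $1$ and $m$ converges to an interior point $x^\infty$ with $\|\nabla f(x^\infty)\|>1000$. It achieves less than half of the possible decrease of $f$. The GPU variant with $\varepsilon=0$ generates the same iterates. All of this remains true under sufficiently small perturbations of the coefficients of $f$, the bounds, and $x^0$.*

*Proof.* The plane $V=\{h=0\}$ contains $x^0$, $l$, and $u$. Their coordinates $(\xi,z)$ are $(3,10)$, $(-1,0)$, and $(4,0)$. On $V$,
$$f=\tfrac32\big(\xi^2+\lambda(z-z_*)^2\big),\qquad \nabla f=\xi v_1+\tfrac12(z-z_*)v_2+30\psi v_3, \tag{6}$$
where $\psi=z-8\xi+14$. The *slope* of a direction in $V$ is $\Delta z/\Delta\xi$. On the ellipse $E=\{x\in V: f(x)\le\frac32\lambda\}$ we have
$$|\xi|\le0.01,\qquad|z-z_*|\le1,\qquad22.9\le\psi\le25.1,\qquad\|x\|_\infty\le0.02 .$$

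**Step 1: the first iteration.** At $x^0$ we have $\psi=0$ and $\nabla f=3v_1-\lambda v_2$. Since $B^0=I$, both $x^c$ and $\hat x$ equal the interior point $(\xi,z)=(0,11)$ of $V$. The exact step is $\alpha^*=(27+6\lambda^2)/(27+3\lambda)$, so this point is accepted as $x^1$. The step $s^0$ has slope $-\frac13$.

**Step 2: alternating line searches.** Suppose that, from $x^1$ on, we search towards $l,u,l,u,\dots$. We show that all these directions are descent directions and that the iterates converge to $(0,z_*)$.

We use the following fact, which is immediate from $|\xi|\le0.01$ and $10\le z\le11$.

$(*)$ Every point of $V$ with $f\le f(x^1)$ and $z_*\le z\le z(x^1)$ lies in the relative interior of $E$. The line joining it to $l$ has slope in $(9.8,11.2)$, and the line joining it to $u$ has slope in $(-2.8,-2.4)$.

Consider such a point with $d=z-z_*>0$. Let $\sigma$ be the slope towards the current vertex, and define
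$$r=\operatorname{sign}(\sigma)\Big(\frac{\xi}{\lambda d}+\sigma\Big).$$
Along the search line, the first and second derivatives of $f$ with respect to $z$ are $3\lambda dr/|\sigma|$ and $3(\lambda+\sigma^{-2})$. Moving towards the vertex decreases $z$. So the direction is a descent direction if $r>0$.

We claim that $\frac12\le r\le10/c$ throughout. Initially $r=11$. Assume that the claim holds at the current point. Since $f(l),f(u)>f(x^1)$, the line search returns some $\omega\in[1-c,2-2c]$. The new point has a smaller function value and
$$d_+=(1-\eta)d,\qquad\eta=\frac{\omega\lambda|\sigma|r}{1+\lambda\sigma^2},\qquad 0.8\lambda\le\eta\le\frac{224\lambda}c\le0.45c .$$
Thus $d_+>0$, and $(*)$ applies again. The step multiplies the derivative along the old line by $1-\omega$, and the new slope $\sigma_+$ has the opposite sign. Hence,
$$r_+=|\sigma|+|\sigma_+|+\frac{\omega-1}{1-\eta}\,r .$$
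Using $12.2\le|\sigma|+|\sigma_+|\le14$, we obtain
$$r_+\ge12.2-\frac{10}{1-0.45c}>\frac12$$
and
$$r_+\le14+\frac{1-2c}{1-0.45c}\cdot\frac{10}c\le14+(1-1.4c)\frac{10}c=\frac{10}c .$$
This proves the claim. So $d\to0$ geometrically, and $\xi\to0$ because $r$ is bounded.

**Step 3: the algorithm chooses these directions.** Let $x\in E$. Assume that between $1$ and $m$ pairs are stored, and that their steps are parallel to $V$ with slopes in $[-3,0]\cup[9.8,11.2]$. Let $\sigma$ be the newest slope. We show that the Cauchy point is interior and that, componentwise,
$$\hat x<l\ \text{ if }\sigma\in[-3,0],\qquad\hat x>u\ \text{ if }\sigma\in[9.8,11.2]. \tag{7}$$

Rescaling a pair does not change (2) or $\gamma$. So we may take the newest pair to be
$$s=v_1+\lambda\sigma v_2,\qquad y=v_1+\tfrac\sigma2v_2+30(\sigma-8)v_3.$$
Then
$$\langle s,y\rangle=3(1+\lambda\sigma^2)\le3.04,\qquad\gamma=\frac{1+\lambda\sigma^2}{600D},\qquad D=(\sigma-8)^2+\frac{2+\sigma^2}{1200}.$$
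Note that $1.8\le|\sigma-8|\le11$ and $D\le(\sigma-8)^2+0.11$.

By (6), $\|g\|^2\le1.14\cdot10^6$, $\|g\|_\infty\le755$, and
$$|\langle g,y\rangle|\ge1800\cdot22.9\cdot1.8-17\ge7.4\cdot10^4.$$
Since $Bs=y$, the Cauchy–Schwarz inequality gives $\langle g,Bg\rangle\ge\langle g,y\rangle^2/\langle s,y\rangle\ge1.8\cdot10^9$. So the minimizer of $q$ on the ray $x-tg$ differs from $x$ in each component by at most $\|g\|^2\|g\|_\infty/\langle g,Bg\rangle<\frac12$. It is therefore interior and is the Cauchy point. Hence $\hat x=x-Hg$.

Let $A$ be the Hessian of $f$. On a quadratic, Update (2) has the classical form $I-HA\leftarrow\Pi(I-HA)\Pi$. Applied to the displacement from the unconstrained minimizer, $\Pi$ performs an exact line minimization along $s$. Thus $\hat x$ arises from $x$ in three phases:

1. exact line minimizations along the stored steps, newest first;
2. a gradient step with step size $\gamma$;
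3. exact line minimizations along the stored steps, oldest first.

The first phase stays in $E$. Let $\psi$ denote the value at its end point. The second phase multiplies $\xi$ by $1-\gamma$, changes $\lambda z$ by at most $\gamma/2$, and sets $h=-T$, where
$$T=600\gamma\psi\ge22.9/D\ge0.18 .$$
Write $X=\xi-8h$ and $W=\lambda(z-z_*)+h$. After the second phase,
$$|X|\le0.01+8T\le8.1\,T,\qquad|W+T|\le\lambda+\gamma/2\le0.001\,T .$$

In the third phase $h$ is constant, so each step minimizes $X^2+W^2/\lambda$. A step with slope $\sigma'$ yields
$$W_+=W-\frac{\lambda\sigma'(X+\sigma'W)}{1+\lambda\sigma'^2},\qquad X_+=-\sigma'W_+ .$$
Hence $|X|\le11.2|W|$ holds throughout, and each step changes $W$ by at most $251\lambda|W|$. Because $\lambda m\le10^{-4}$, we end with $|W+T|\le0.03\,T$ and $X=-\sigma W$. At $\hat x$ we therefore have
$$|\xi-(\sigma-8)T|\le0.34\,T,\qquad2|\lambda z|\le2\lambda z_*+0.06\,T\le0.08\,T,\qquad\frac{|h|}{20}=0.05\,T .$$
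So every component of $\hat x$ is within $T/2$ of $(\sigma-8)T$. It has the sign of $\sigma-8$ and modulus at least
$$\frac{22.9\,(a-\frac12)}{a^2+0.11},\qquad a=|\sigma-8| .$$
This bound decreases for $a\ge1.8$. It exceeds $5.9$ at $a=3.2$ and $1.9$ at $a=11$, which proves (7).

**Step 4: the limit.** By Steps 1 to 3 and induction, $P(\hat x)$ alternates between $l$ and $u$ and is always accepted, in both algorithms. The iterates converge to the interior point $x^\infty=\lambda z_*v_2$. There, $f=0$ and $\|\nabla f\|=30\sqrt2\,(z_*+14)>1000$. The point with $\xi=-\frac15$, $h=-\frac38$, and $W=0$ is feasible and has $f<-15$, whereas $f(x^0)<14$.

**Step 5: perturbations.** After a small perturbation, the first unit step is still accepted, and $x^1$ moves only slightly. Let $V$ now be the plane through $x^1$, $l$, and $u$. Choose affine coordinates $(\xi,z)$ on $V$, depending continuously on the data, in which $f$ has the form given in (6) up to an additive constant. Define $E$ and slopes by these coordinates.

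Step 2 uses only this form of $f$, Property $(*)$, and strict inequalities involving $x^1$, $l$, and $u$. All of these persist.

In Step 3, the point $x$ and the at most $m$ normalized steps range over a compact set. The conclusions are strict inequalities between continuous functions of these quantities and the data. So they hold in a neighborhood of that set, for all nearby data. This also covers the step $s^0$, which is now only nearly parallel to $V$.

Hence the iterates converge to the minimizer of $f$ on the perturbed plane, and the strict inequalities of Step 4 persist. ∎

### 4.2 Arbitrary Memory Size

Problem (5) depends on an upper bound for the memory size. The next example does not. It uses the Cauchy point as a switch that fixes one variable in every second iteration.

**Theorem 4.** *There are a strictly convex quadratic on a box in $\mathbb R^3$ and a starting point such that Algorithm 1, with $\varepsilon=0$ and interpolation, generates the same iterates for all $m\in\{2,3,\dots,\infty\}$, and these converge to a non-stationary point. The iterates, their limit, and the true minimizer all lie in the interior of the box.*

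*Proof.* Let $\tau>0$ be small. Asymptotic statements refer to $\tau\to0$. The box has $l=(-1,-3,-4)$ and $u=(\tau,1,1)$. We also use its vertex $v=(\tau,-3,-4)$.

The vector $\nu=(1,-5\tau,4\tau)$ is orthogonal to $u$ and $v$. The component of $v$ orthogonal to $u$ tends to $(0,\frac12,-\frac12)$. Let $w$ be its positive multiple with $\|w\|^2=\tau^2\|\nu\|^2/75$. Define coordinates $[a,b,h]$ by
$$x=a\,u+b\,w+h\,\tau\nu .$$
With $N=\|u\|^2/(\tau^2\|\nu\|^2)$, we have $\|x\|^2=\|u\|^2\big(a^2+b^2/(75N)+h^2/N\big)$. Set
$$F=\tfrac12(a-2h)^2+\tfrac12b^2-75h+\tfrac M2h^2,\qquad M=\frac{71}\tau-4+\frac{1+\tau}N,$$
and $f=\|u\|^2F/(1+\tau)$. The minimizer $[150/M,0,75/M]$ is interior for small $\tau$. The origin is interior and not stationary.

**Step 1: the first iteration.** The Euclidean gradient of $f$ has coordinates $[F_a,\,75NF_b,\,NF_h]/(1+\tau)$. Start at the interior point
$$x^0=[-2,\,b_0,\,\tau],\qquad b_0=\frac{\tau^2}{75N/(1+\tau)-1}.$$
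Substitution gives $x^0-\nabla f(x^0)=[0,-\tau^2,0]$, which is interior. The step tends to $[2,0,0]$. The vector of partial derivatives of $F$ tends to $[-2,0,0]$ before the step and to $[0,0,-75]$ after it. Hence $\alpha^*\to1$, and $x^1=[0,-\tau^2,0]$.

**Step 2: alternating line searches.** Suppose that, from $x^1$ on, we search towards $u,v,u,v,\dots$. On $V=\{h=0\}$ we have $F=\frac12|x|^2$, where $|\cdot|$ and the dot product refer to the coordinates $[a,b]$.

Here $u=[1,0]$ and $v=[a_v,b_v]$, with $a_v\to-\frac72$ and $\tau b_v\to\sqrt{75/2}$. So $u\cdot v=-\rho|u||v|$ for some $\rho>0$ of order $\tau$. For small $\tau$ we have $|x^1|<\rho$ and $|v|\ge|u|=1$. Moreover, $x^1=-\beta_1u-\beta_2v$ with $\beta_1,\beta_2>0$, and $x^1\cdot(u-x^1)<0$.

Assume that the current point has such a representation, has norm below $\rho$, and has a descent direction towards $u$. The unit step increases $F$, so the search is exact and $0<\alpha<1$. The new point $x=-\beta_1u-\beta_2v$ still has $\beta_2>0$, and it satisfies $x\cdot(u-x)=0$. If its coefficient $\beta_1$ were non-positive, then
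$$|x|^2=x\cdot u=|\beta_1||u|^2+\rho\beta_2|u||v|\ge\rho|u||x|,$$
contradicting $0<|x|<\rho$. Thus $\beta_1>0$. Taking the dot product of $x$ with the identity
$$(1+\beta_1+\beta_2)\,x=-\beta_1(u-x)-\beta_2(v-x) \tag{8}$$
shows that $v-x$ is a descent direction. The same argument applies with $u$ and $v$ exchanged.

So all directions are descent directions and $|x^k|\le\tau^2$. Since $|x^{k+1}-x^k|^2=|x^k|^2-|x^{k+1}|^2$, the steps vanish as $k\to\infty$. Every accumulation point therefore satisfies $x\cdot(u-x)=x\cdot(v-x)=0$, and by (8) it is the origin.

**Step 3: the models.** It remains to show the following for all small $\tau$, all $m\ge2$, and all $k\ge1$: if $x^1,\dots,x^k$ are the points of Step 2, then $P(\hat x)=u$ for odd $k$ and $P(\hat x)=v$ for even $k$.

Suppose that this fails along a sequence $\tau\to0$, with $k$ and $m$ depending on $\tau$. After passing to a subsequence, we have $k=1$ throughout, or $k=2$ throughout, or $k\ge3$ with fixed parity.

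We express the updates for $F$ in the coordinates $[a,b,h]$. Formula (2) keeps its form. The initial matrix becomes $\gamma J$, where $J=\operatorname{diag}(1/N,75,1)$ and $\gamma=\langle s,y\rangle/\langle y,Jy\rangle$. Uniformly in the iteration, the rescaled pairs have these limits:

| step | $s$ | $y$ | $\gamma$ if this pair is the newest |
|---|---|---|---|
| first | $[1,0,0]$ | $[1,0,-75/2]$ | $4/75^2$ |
| towards $u$ | $[1,0,0]$ | $[1,0,-2]$ | $1/4$ |
| towards $v$ | $[0,1,0]$ | $[0,1,0]$ | $1/75$ |

For a step parallel to $V$ we have $y=A_1s$, where $A_1$ is the Hessian of $F$ with $M$ replaced by $1$. Its update maps $H-A_1^{-1}$ to $\Pi(H-A_1^{-1})\Pi^\top$, and $\Pi$ is an $A_1$-orthogonal projection. Hence $H^k$ is bounded regardless of the number of pairs, and we may assume that it converges to a matrix $H$.

These updates leave the entry $H_{33}$ unchanged, and the first pair changes it by $o(1)$. So $H_{33}$ equals the limit of $\gamma$. Also, $H$ satisfies the secant equation of the newest limit pair.

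If $k\ge3$, then $m\ge2$ implies that the last two limit pairs are the last two rows of the table. They are conjugate, so $H$ satisfies both secant equations. If $k\le2$, no limit pair involves $b$, so this coordinate decouples with $H_{22}=75\gamma$. In each case, these conditions determine $H$. It is positive definite, and the models converge to
$$-75h+\tfrac12(a-Ch)^2+\frac{h^2}{2\gamma}+\beta b^2 \tag{9}$$
for some $\beta>0$. Here $(C,\gamma)$ is $(75/2,\,4/75^2)$ for $k=1$, $(2,\,1/75)$ for odd $k\ge3$, and $(2,\,1/4)$ for even $k$.

**Step 4: the vertices.** In the original coordinates, $x^k=O(\tau^2)$, and $-\nabla f(x^k)$ is a positive multiple of $\nu+O(\tau^2)$. So the projected gradient path first meets the bound $x_1=\tau$, at a point whose coordinates tend to $[0,0,1]$.

Its second breakpoint tends to $(0,-\frac54,1)$ in the original coordinates. This vector is not orthogonal to $(0,\frac12,-\frac12)$, so $|b|\to\infty$ there, and the model value tends to $+\infty$. Hence the Cauchy point comes before the second breakpoint.

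On the ray $[0,0,h]$, Model (9) is minimal at $h=75/(C^2+1/\gamma)$.

For odd $k$, this value is $2/75$ or $75/79$, which is below $1$. So no variable is fixed, and $\hat x\to[2,0,75\gamma]$. Thus $\hat x_1/\tau\to2+75\gamma$ and $\hat x_2,\hat x_3\to2$. Eventually $P(\hat x)=u$.

For even $k$, the value is $75/8>1$. So exactly the variable $x_1$ is fixed. The constraint $x_1=\tau$ tends to $a+h=1$. On this plane, Model (9) becomes
$$-75h+\tfrac12(1-3h)^2+2h^2+\beta b^2,$$
which is minimal at $[-5,0,6]$. Thus $\hat x_1=\tau$ and $\hat x_2,\hat x_3\to-5$. Eventually $P(\hat x)=v$.

Both cases contradict the choice of the sequence. So every sufficiently small $\tau$ gives the required problem. ∎

## 5 Conclusion

A threshold in the projection test is needed whether or not the Cauchy point is computed. With only a sign test, L-BFGS-B can converge to a non-stationary point of a strictly convex quadratic in three variables. The failure survives perturbations of the data, and it occurs for every memory size. The first inequality of the test of Laue, Blacher, and Giesen removes it at the cost of one inner product per iteration.

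Our results do not say how often the failure occurs in applications. Both examples use two-sided bounds, so it remains open whether it also occurs for non-negative least squares with the usual memory sizes.
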